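\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\lo}{\boldsymbol{\ell}}
\newcommand{\BT}{\ensuremath{\mathrm{BT}}}

\begin{document}

\begin{frontmatter}

\title{Under Open Bidding, False-name-proof Mechanisms Approximate the Cheapest Team Only on Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an auctioneer who must buy a feasible set of elements from agents with private additive costs. Bidding is open: identifiers are freely chosen, and several of them may bid on the same element. Mechanisms are individually rational and always hire. They may randomize and pay losers, and incentive constraints need only hold in expectation.

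We first prove that a set system has a false-name-proof mechanism with a finite approximation ratio for the social cost if and only if its minimal feasible sets are the bases of a matroid. If costs lie in $[1,H]$, the best ratio is $1$ for matroids, and between $H/(15n\ln n)$ and $H$ for every other system with $n$ elements. The lower bound holds even if each agent has at most two identifiers.

We then study payments. If agents can also subdivide edges, no mechanism that buys exactly one $s$-$t$ path is false-name-proof and has a finite frugality ratio. If instead the set system is known and redundant elements may be bought, a deterministic false-name-proof mechanism pays at most $n$ times the cost of the cheapest team that avoids the most valuable agent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many services sold over the Internet are assembled from parts with different suppliers. A route consists of links, and a project consists of tasks. The buyer knows which combinations of parts will do, but the costs are known only to the suppliers. Running an auction in this situation is called \emph{hiring a team} \cite{AT,Talwar,KKT}, and its best-known instance is the purchase of an $s$-$t$ path \cite{NR,ESS}. The Vickrey-Clarke-Groves (VCG) mechanism hires the cheapest team and makes honest cost reports a dominant strategy.

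This guarantee presumes that each supplier bids once. Where accounts are free, a supplier can appear as several bidders, and VCG may then pay her much more. A mechanism under which this never helps is called \emph{false-name-proof} \cite{YSM}.

Iwasaki, Kempe, Salek and Yokoo \cite{IKSY} introduced false names to team hiring and gave two mechanisms. The first, MP, always hires, and both its social cost and its payments are within a factor $2^n$ of the respective benchmarks. However, it requires that each agent own a single element. The second, AP, allows many elements per agent, but needs a reserve cost and may hire nobody. They asked whether a mechanism can handle agents with several elements and still always hire, preferably with bounded overpayment.

Behind this lies a more basic question: for which hiring problems can a false-name-proof auction find even an approximately cheapest team? Exact efficiency is known to be impossible for paths \cite{DSS}. In view of MP, one might expect that an approximation remains available, if only an exponential one.

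\subsection{Our contributions}

We study these questions under \emph{open bidding}, where identifiers are freely chosen and several of them may bid on the same element. This is the usual assumption for false names in combinatorial auctions \cite{YSM}. It gives agents more power than the model of \cite{IKSY}, in which each element is offered under exactly one identifier. Throughout, costs are additive, and mechanisms are individually rational and always hire. Our negative results cover randomized mechanisms whose incentive constraints hold only in expectation, and they allow payments to losers.

Our main contribution is an answer for every set system (Theorem~\ref{thm:char}). If the minimal feasible sets are the bases of a matroid, then VCG is false-name-proof; this direction is essentially known. We prove that \emph{on every other set system, no false-name-proof mechanism has a finite approximation ratio}, even one that depends on the number of bidders. If costs lie in $[1,H]$ and there are $n$ elements, the ratio is at least $H/(15n\ln n)$. A ratio of $H$ is obtained by fixing a smallest feasible set before seeing any bid. Thus, for each fixed set system, the optimal ratio is either $1$ or $\Theta(H)$. The lower bound needs only two identifiers per agent and no uncertainty about the set system. It already applies to paths in a graph with three vertices.

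Our second contribution concerns payments when agents can also \emph{self-divide} elements, as in \cite{IKSY}. Consider any truthful mechanism that buys exactly one $s$-$t$ path and whose payments tend to zero with the bids. We give one instance with three agents in which one of them can extract an unbounded amount by using enough identifiers (Theorem~\ref{thm:division}). Hence no false-name-proof mechanism of this kind has a finite frugality ratio. This answers the frugality question of \cite{IKSY} negatively under open bidding. We do not settle it in their narrower model.

Finally, we show that payments can be controlled if the set system is known and the auctioneer may buy redundant elements. For every set system, we give a deterministic false-name-proof mechanism with frugality ratio at most $n$, measured against the cheapest team that avoids the most valuable agent (Theorem~\ref{thm:bt}). In this setting, then, the auctioneer can approximate the cost of the competition, although outside of matroids he cannot approximate the cost of the best team.

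\subsection{Related Work}

Yokoo, Sakurai and Matsubara \cite{YSM} proved that false-name-proofness and efficiency are incompatible in combinatorial auctions. They also showed that VCG is false-name-proof when the optimal surplus is submodular in the set of bidders. Lehmann, Lehmann and Nisan \cite{LLN} showed that gross substitutes valuations suffice, and the substitutes property of matroids is studied by Bikhchandani et al.~\cite{BVSV}. The positive half of our characterization is an instance of these ideas. When $m$ items are \emph{sold}, a finite ratio is easy to obtain, since auctioning all of them as one bundle loses at most a factor $m$. Iwasaki et al.~\cite{ICOSTGY} showed that, under mild assumptions, deterministic mechanisms must lose a factor linear in $m$.

For procurement, the closest results are those of \cite{IKSY} and of Du, Sami and Shi \cite{DSS}, who rule out efficient false-name-proof path auctions with multiple edge ownership. Suyama and Yokoo \cite{SY} give false-name-proof procurement protocols for a buyer who values partial solutions. To our knowledge, no earlier result rules out all approximation ratios or identifies the set systems on which approximation is possible.

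More recent work uses the term \emph{Sybil-proofness} \cite{MD,PMSM,GNR}. Pan et al.~\cite{PMSM} showed that the second-price auction is the only symmetric, non-wasteful, truthful and Sybil-proof way to sell one item, once payments are normalized. Their proof lets a bidder copy a rival's bid repeatedly and sums the gains as a harmonic series. Our Lemma~\ref{lem:imitation} adapts this idea to vector bids, several different rivals and unnormalized payments.

Frugality was studied in \cite{AT,Talwar,ESS,KKT}. Karlin, Kempe and Tamir \cite{KKT} proved that VCG has frugality ratio $1$ exactly on matroids. There, leaving matroids costs a bounded factor, whereas in our characterization it costs every guarantee. The count over pairs of bidders in Section~\ref{sec:division} follows the lower bounds of \cite{ESS,KKT}. The mechanism of Section~\ref{sec:bt} is in the style of Yokoo's price-oriented protocols \cite{Yokoo} and of the threshold mechanisms of Minooei and Swamy \cite{MS} for covering problems.

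\section{Preliminaries}\label{sec:prelim}

A \emph{set system} $(E,\F)$ consists of $n$ elements and a nonempty family $\F$ of nonempty \emph{feasible} subsets of $E$. A set is \emph{sufficient} if it contains a feasible set. We call the system a \emph{matroid} if its minimal feasible sets are the bases of a matroid. We write $X+e$ for $X\cup\{e\}$.

An agent has a private cost vector $c\in[0,\infty]^E$, where $c_e=\infty$ means that she cannot supply $e$. Her cost for a set is the sum of the costs of its elements. A \emph{bid} is also a vector in $[0,\infty]^E$. It \emph{offers} the elements on which it is finite, and an agent can only offer elements that she can supply. A \emph{profile} $b=(b^1,\dots,b^N)$ is a finite list of bids, and $b^{-i}$ is the list without bid $i$. We only consider profiles that are \emph{monopoly-free}: the elements offered in $b^{-i}$ form a sufficient set for every $i$.

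Given a profile, a \emph{mechanism} awards each element to at most one bid that offers it, and makes a payment to each bid. It may randomize, and expected payments are finite. We require two properties throughout.
\begin{enumerate}
\item It \emph{always hires}: the set of awarded elements is always sufficient.
\item It is \emph{individually rational}: the expected payment to each bid is at least the expected declared cost of the elements awarded to it.
\end{enumerate}
A mechanism is \emph{exact} if the awarded set is always a minimal feasible set. Otherwise, it uses \emph{free disposal}. The \emph{profit} of an agent is the expected payment to all of her bids, minus her expected true cost for the elements awarded to them.

\begin{definition}[False-name-proofness]\label{def:fnp}
A mechanism is \emph{false-name-proof} if the following holds for every list $C$ of other bids and every cost vector $c$. Inserting the single bid $c$ at any position of $C$ gives the agent at least as much profit as inserting any finite number of bids at any positions. The mechanism is \emph{two-name-proof} if this holds against one or two bids, and \emph{truthful} if it holds against one bid.
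\end{definition}

The free choice of positions expresses that identifiers are freely chosen. For anonymous mechanisms, Definition~\ref{def:fnp} is the standard one, and using lists also covers mechanisms that break ties by position. Under a truthful mechanism, the profit from bidding $c$ against $C$ does not depend on the position. We denote it by $U(c\mid C)$. It is nonnegative by individual rationality.

The owned set systems of \cite{IKSY} are the profiles in which no element is offered twice. Their \emph{identifier splitting} distributes an agent's elements among several bids. Open bidding adds the possibility that these bids overlap. In a graph, this amounts to presenting one link as several parallel links. Except in Section~\ref{sec:division}, the set system is known to the auctioneer.

\subsection{Efficiency and Frugality}

The \emph{social cost} of an outcome is the total declared cost of the awarded elements. Let $\OPT(b)$ be the least social cost of a sufficient set. A mechanism has \emph{approximation ratio} $\alpha$ if its expected social cost is at most $\alpha\cdot\OPT(b)$ for every profile $b$.

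Payments have to be compared with the cost of the competition. Since an agent does not compete with herself, we use the benchmark
\[
\mu(b)=\max_i \OPT(b^{-i}).
\]
A mechanism has \emph{frugality ratio} $\phi$ if its expected total payment is at most $\phi\cdot\mu(b)$ for every $b$. When each element has its own agent, $\mu$ is at most the benchmark $\nu$ of \cite{KKT}, by Inequality~(1) of \cite{IKSY}. Our negative result on frugality holds for every benchmark that tends to zero with the bids.

\section{A Characterization of Set Systems}\label{sec:char}

In this section, we determine the set systems on which the social cost can be approximated. We begin with the positive direction, whose proof we include for completeness.

\subsection{The VCG Mechanism on Matroids}

VCG buys a cheapest minimal feasible set. It pays bid $i$ its declared cost plus $\OPT(b^{-i})-\OPT(b)$.

\begin{theorem}[cf.~\cite{YSM,LLN,BVSV}]\label{thm:vcg}
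On a matroid, VCG is false-name-proof.
\end{theorem}

\begin{proof}
Let $\rk$ be the rank function. Let $A_\tau(b)$ be the set of elements on which some bid of $b$ is at most $\tau$. By the greedy algorithm,
\[
\OPT(b)=\int_0^\infty\bigl(\rk(E)-\rk(A_\tau(b))\bigr)\,d\tau .
\]
Suppose that an agent with costs $c$ adds a set $G$ of bids to $C$, producing $b$. For each $\tau$, the rank of $A_\tau$ is a submodular function of the subset of $G$ that is added to $C$. Hence the marginal contributions of the bids of $G$ sum to at most their joint contribution. Integrating gives
\[
\sum_{g\in G}\bigl(\OPT(b^{-g})-\OPT(b)\bigr)\le \OPT(C)-\OPT(b).
\]
The agent is therefore paid at most $\OPT(C)$ minus the cost of the elements awarded to $C$. After subtracting her true cost, at most $\OPT(C)-\OPT(c,C)$ remains. This is her profit from bidding $c$.
\end{proof}

\subsection{A Lower Bound for All Other Set Systems}

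Fix $0\le\ell<h$. For the lower bound, the mechanism only has to be defined on lists of at least two bids from $[\ell,h]^E$. We call such a profile \emph{cheap} if the elements on which some bid equals $\ell$ form a sufficient set. A cheap profile has $\OPT\le n\ell$.

\begin{theorem}\label{thm:lower}
Suppose that $(E,\F)$ is not a matroid. For every randomized two-name-proof mechanism for costs in $[\ell,h]$, there is a cheap profile on which the expected social cost is at least $h/(15\ln n)$.
\end{theorem}

The idea is as follows. An agent who has the lowest cost everywhere can imitate her rivals, so she must be left with a profit of at least $h-\ell$ whenever her rivals lack a cheap team. If the mechanism has low cost on cheap profiles, then an agent who merely \emph{completes} a cheap team earns almost as much. Outside of matroids, two identifiers can each collect this amount for work that a single element could replace. We first locate these elements.

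\begin{lemma}\label{lem:minor}
If $(E,\F)$ is not a matroid, then there are a set $Z$ and distinct elements $e_1,e_2,e_3\notin Z$ such that $Z+e_1+e_2$ and $Z+e_3$ are sufficient, but $Z+e_1$ and $Z+e_2$ are not.
\end{lemma}

\begin{proof}
Let $\mathcal I$ consist of the complements of the sufficient sets. It is nonempty and closed under subsets, and its maximal members are the complements of the minimal feasible sets. By matroid duality, $\mathcal I$ is not the family of independent sets of a matroid. For a nonempty family closed under subsets, the augmentation axiom holds as soon as it holds for all members $A,B$ with $|A\setminus B|=1$ and $|B\setminus A|=2$ \cite[Theorem~39.1]{Schrijver}. So there are $A,B\in\mathcal I$ with $A\setminus B=\{e_3\}$ and $B\setminus A=\{e_1,e_2\}$, such that $A+e_1,A+e_2\notin\mathcal I$. Take $Z=E\setminus(A\cup B)$.
\end{proof}

We write $\lo$ for the vector with all entries $\ell$. We write $x(c\mid C)\in[0,1]^E$ for the probabilities with which the first bid of $(c,C)$ is awarded each element. Since an agent with costs $c$ can bid $c'$, truthfulness gives
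\begin{equation}\label{eq:ic}
U(c\mid C)\ \ge\ U(c'\mid C)+(c'-c)\cdot x(c'\mid C).
\end{equation}
Now let $C'$ arise from $C$ by inserting a bid $b\ge c$, and let $x^b$ be the award probabilities of this bid in $(c,C')$. An agent with costs $c$ can submit both $c$ and $b$, and $b$ is paid at least $b\cdot x^b$. So two-name-proofness gives
\begin{equation}\label{eq:extra}
U(c\mid C)\ \ge\ U(c\mid C')+(b-c)\cdot x^b\ \ge\ U(c\mid C').
\end{equation}

\begin{lemma}\label{lem:imitation}
Let $D\subseteq E$ meet every feasible set, and let $C$ be a nonempty list of bids that all equal $h$ on $D$. Under any two-name-proof mechanism, $U(\lo\mid C)\ge h-\ell$.
\end{lemma}

\begin{proof}
Fix $s\in(\ell,h)$ and $\eta\in(0,1)$. Let $c$ equal $s$ on $D$ and $\ell$ elsewhere, so that every bid of $C$ is at least $c$. Suppose that $C$ has $m$ bids. For a vector $k$ of $m$ positive integers, let $C_k$ be obtained by replacing the $j$-th bid with a block of $k_j$ consecutive copies. Repeated use of \eqref{eq:extra} shows that
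\[
U(c\mid C_k)\le U(c\mid C)\qquad\text{and}\qquad U(\lo\mid C_k)\le U(\lo\mid C).
\]

We claim that for some $k$, the bids of $C_k$ are awarded fewer than $\eta$ elements of $D$ in expectation in the profile $(c,C_k)$. Suppose not. Then for every $k$, we can select a block $j$ that receives at least $\eta/m$ such elements in expectation. Some member of this block receives at least $\eta/(mk_j)$. If $k_j\ge2$, deleting this member yields $C_{k'}$, where $k'$ is $k$ with $k_j$ decreased by one. By \eqref{eq:extra},
\[
U(c\mid C_{k'})\ \ge\ U(c\mid C_k)+\frac{(h-s)\eta}{mk_j}.
\]
Start from $k=(L,\dots,L)$, and repeat this step until the selected block has only one member. By then, this block has shrunk from $L$ members to one. As profits are nonnegative, we obtain
\[
U(c\mid C)\ \ge\ \frac{(h-s)\eta}{m}\Bigl(\frac12+\frac13+\dots+\frac1L\Bigr).
\]
This fails for large $L$, which proves the claim.

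The mechanism always awards some element of $D$. For the $k$ of the claim, the bid $c$ therefore receives at least $1-\eta$ elements of $D$ in expectation. By \eqref{eq:ic},
\[
U(\lo\mid C)\ \ge\ U(\lo\mid C_k)\ \ge\ (s-\ell)(1-\eta).
\]
Now let $s\to h$ and $\eta\to0$.
\end{proof}

The next lemma is the only place where the social cost enters.

\begin{lemma}\label{lem:flat}
Suppose that a truthful mechanism has expected social cost at most $\delta$ on all cheap profiles, where $\ell<\delta\le nh$. Let
\[
\lambda=\delta\bigl(1+\ln(nh/\delta)\bigr)-\ell .
\]
If $c\in\{\ell,h\}^E$ and $(c,C)$ is cheap, then $U(c\mid C)\ge U(\lo\mid C)-\lambda$.
\end{lemma}

\begin{proof}
Let $D=\{e: c_e=h\}$. For $s\in[\ell,h]$, let $c^s$ equal $s$ on $D$ and $\ell$ elsewhere. Let $y(s)$ be the expected number of elements of $D$ awarded to the first bid of $(c^s,C)$. For $s<s'$, two applications of \eqref{eq:ic} give
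\[
(s'-s)\,y(s')\ \le\ U(c^s\mid C)-U(c^{s'}\mid C)\ \le\ (s'-s)\,y(s).
\]
Thus $y$ is nonincreasing, and $U(\lo\mid C)-U(c\mid C)=\int_\ell^h y(s)\,ds$.

Each profile $(c^s,C)$ is cheap, so $s\,y(s)\le\delta$. Also, $y(s)\le n$. The integral of $\min(n,\delta/s)$ over $(0,h]$ is $\delta(1+\ln(nh/\delta))$. Its integral over $(0,\ell]$ is at least $\ell$, because $\ell<\delta$. Hence $\int_\ell^h y(s)\,ds\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:minor} implies $n\ge3$. Let $\delta=h/(15\ln n)$. Every outcome costs at least $\ell$, so we may assume that $\ell<\delta$. Suppose that the expected social cost is below $\delta$ on all cheap profiles. For $n\ge 3$, we have $1+\ln(15n\ln n)<5\ln n$. The quantity $\lambda$ of Lemma~\ref{lem:flat} therefore satisfies
\begin{equation}\label{eq:lambda}
\lambda<\frac h3-\ell\le\frac{h-\ell}{3}.
\end{equation}

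Take $Z,e_1,e_2,e_3$ from Lemma~\ref{lem:minor}. Let $f$ equal $\ell$ on $Z$ and $h$ elsewhere, and let $f_i$ equal $\ell$ on $Z+e_i$ and $h$ elsewhere. Let $F_L$ be the list of $L\ge1$ copies of $f$. We bound $U(\lo\mid F_L)$ from both sides.

For the upper bound, consider an agent with costs $f$ who faces $F_L$. If she submits $f$ twice, each of her bids earns $U(f\mid F_{L+1})$. Hence $U(f\mid F_L)\ge 2\,U(f\mid F_{L+1})$, and $U(f\mid F_L)\to0$ as $L\to\infty$. The vectors $f$ and $f_3$ differ in one entry, so \eqref{eq:ic} gives $U(f_3\mid F_L)\le U(f\mid F_L)+h-\ell$. The profile $(f_3,F_L)$ is cheap, and Lemma~\ref{lem:flat} yields
\begin{equation}\label{eq:upper}
U(\lo\mid F_L)\ \le\ U(f\mid F_L)+(h-\ell)+\lambda .
\end{equation}

For the lower bound, let an agent with costs $\lo$ submit the two bids $f_1$ and $f_2$ against $F_L$. Her costs are no higher than either bid, so
\begin{equation}\label{eq:split}
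U(\lo\mid F_L)\ \ge\ U(f_1\mid f_2,F_L)+U(f_2\mid f_1,F_L).
\end{equation}
Since $Z+e_2$ is not sufficient, its complement $D$ meets every feasible set. All bids of $(f_2,F_L)$ equal $h$ on $D$, so Lemma~\ref{lem:imitation} gives $U(\lo\mid f_2,F_L)\ge h-\ell$. Since $Z+e_1+e_2$ is sufficient, $(f_1,f_2,F_L)$ is cheap, and Lemma~\ref{lem:flat} gives $U(f_1\mid f_2,F_L)\ge h-\ell-\lambda$. The same argument applies with $e_1$ and $e_2$ exchanged. Thus,
\[
U(\lo\mid F_L)\ \ge\ 2(h-\ell-\lambda).
\]
Comparing with \eqref{eq:upper} and letting $L\to\infty$, we find $3\lambda\ge h-\ell$. This contradicts \eqref{eq:lambda}.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:char}
For every set system with arbitrary nonnegative costs, the following are equivalent.
\begin{enumerate}
\item The set system is a matroid.
\item VCG is false-name-proof.
\item Some randomized two-name-proof mechanism has a finite approximation ratio for each number of bids.
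\end{enumerate}
If costs are restricted to $[1,H]$ with $H>1$, then the optimal approximation ratio of false-name-proof mechanisms is $1$ for matroids, and lies between $H/(15n\ln n)$ and $H$ for all other set systems.
\end{theorem}

\begin{proof}
Statement 1 implies statement 2 by Theorem~\ref{thm:vcg}, and statement 2 clearly implies statement 3. If the system is not a matroid, Theorem~\ref{thm:lower} with $[\ell,h]=[0,1]$ gives a profile with $\OPT=0$ and positive expected social cost. So statement 3 fails.

With $[\ell,h]=[1,H]$, the same theorem gives a profile with $\OPT\le n$ and expected social cost at least $H/(15\ln n)$. For the upper bound, fix a feasible set $S$ of minimum size, and buy each of its elements in a second-price auction. This is VCG for the matroid whose only basis is $S$, so it is false-name-proof. Its social cost is at most $|S|H$, while $\OPT\ge|S|$.
\end{proof}

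\begin{example}
Consider $s$-$t$ paths in the graph with edges $e_1=(s,v)$, $e_2=(v,t)$ and $e_3=(s,t)$. The conclusion of Lemma~\ref{lem:minor} holds with $Z=\emptyset$. So no false-name-proof mechanism has a finite approximation ratio on this graph. The same set system describes the vertex covers of a path with two edges, and it arises in set cover and in knapsack cover. Perfect matchings of a $4$-cycle do not form a matroid either.
\end{example}

The lower bound does not depend on insisting that false names gain exactly nothing. A truthful mechanism with small cost on cheap profiles must reward them with almost a third of the cost range.

\begin{proposition}\label{prop:robust}
Suppose that $(E,\F)$ is not a matroid and that a truthful mechanism satisfies the hypothesis of Lemma~\ref{lem:flat}. If no agent can gain more than $\varepsilon$ by using any number of identifiers, then $\varepsilon\ge(h-\ell)/3-\lambda$.
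\end{proposition}

\begin{proof}
An agent with costs $f$ who faces $F_1$ can submit $L$ copies of $f$. Hence $L\cdot U(f\mid F_L)\le U(f\mid F_1)+\varepsilon$, and again $U(f\mid F_L)\to0$.

Next, take $C$ and $D$ as in Lemma~\ref{lem:imitation}, and consider the profile $C_{(L,\dots,L)}$. In each block, mark a member that receives the fewest elements of $D$ in expectation. An agent with costs $\lo$ can produce this profile from $C$ by submitting all unmarked bids. They receive at least $1-1/L$ elements of $D$ in expectation, each at a declared cost of $h$. Letting $L\to\infty$ gives $U(\lo\mid C)\ge h-\ell-\varepsilon$.

Inequality \eqref{eq:upper} is unchanged, and \eqref{eq:split} loses $\varepsilon$. We obtain $2(h-\ell-\varepsilon-\lambda)-\varepsilon\le h-\ell+\lambda$, as claimed.
\end{proof}

Open bidding, on the other hand, cannot be dropped from Theorem~\ref{thm:char}, as the following simple observation shows.

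\begin{proposition}\label{prop:exclusive}
If no element can be offered twice, then every known set system has a false-name-proof mechanism with approximation ratio $n$.
\end{proposition}

\begin{proof}
Let bid $i$ offer $w_i\ge1$ elements, and run VCG with its costs divided by $w_i$. That is, choose a feasible set of least weighted cost $W$, and pay bid $i$ its declared cost plus $w_i(W^{-i}-W)$, where $W^{-i}$ is the weighted optimum without $i$. As $1\le w_i\le n$, the ratio is at most $n$.

Let an agent with $w$ elements submit a set $G$ of bids, so that $\sum_{g\in G}w_g\le w$. Let $B_g$ be the declared cost of the elements awarded to $g$. Let $O$ be the weighted cost of those awarded to other agents, and let $W^{-G}\ge O$ be the weighted optimum without $G$. Since $W^{-g}\le W^{-G}$ and $W\ge O+B_g/w_g$, bid $g$ is paid at most $w_g(W^{-G}-O)$. If her true cost in this outcome is $T$, her profit is at most $w(W^{-G}-O-T/w)$. Bidding truthfully maximizes this expression over all outcomes and earns exactly that maximum.
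\end{proof}

In this section, we saw that no guarantee on the social cost survives outside of matroids. An auctioneer may care only about what he pays, however, and we turn to this objective next.

\section{Unbounded Payments under Self-Division}\label{sec:division}

We now consider path auctions in which the auctioneer does not know the true graph. As in \cite{IKSY}, an agent who is the only supplier of an edge may \emph{self-divide} it, replacing it with a path of new edges. She may then bid under any identifiers, and she incurs the cost of the original edge if its pieces are bought. False-name-proofness now has to cover these deviations as well. The mechanism sees the reported graph up to isomorphism. In particular, it may treat an edge according to its position along a path.

\begin{definition}
A mechanism has \emph{vanishing payments} if the following holds for every graph, every choice of the elements offered by each bid, and every $\varepsilon>0$. There is an $\eta>0$ such that the expected total payment is at most $\varepsilon$ whenever all finite entries of all bids are at most $\eta$.
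\end{definition}

A finite frugality ratio implies vanishing payments, even if the ratio depends arbitrarily on the graph and on who offers what.

\subsection{The Instance}

The graph $G_N$ consists of two disjoint $s$-$t$ paths. The \emph{long path} has edges $e_1,\dots,e_N$, in this order, and the \emph{short path} has edges $y,z$.

The true instance has the graph $G_3$ and three agents. The first supplies $z$ at cost $1$. The second supplies $e_2$ at cost $0$ and $y$ at cost $2$. The third, whom we call the \emph{attacker}, supplies $e_1$, $e_3$ and $y$ at cost $0$. This instance is monopoly-free.

\begin{theorem}\label{thm:division}
Consider any randomized, truthful and exact path mechanism with vanishing payments. For $N\ge4$, let $R_N$ be the supremum of the expected payments that the attacker can obtain by self-division and $N-1$ identifiers, while the other two agents bid truthfully. Then $R_N\ge(N-3)/8$.
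\end{theorem}

We use the following profiles on $G_N$. Bid $0$ offers only $z$, at cost $1$. For $1\le i\le N$, bid $i$ offers $e_i$ at some cost $a_i$ and $y$ at some cost $d_i$. We write this bid as $(a_i,d_i)$. Let $\rho(a,d)$ be the probability that the long path is bought, and let $\sigma_i(a,d)$ be the probability that $y$ is awarded to bid $i$. Since the mechanism is exact,
\[
\rho+\sum_{i=1}^N\sigma_i=1 .
\]
Let $J=\{2,\dots,N-1\}$. For each $j\in J$, the attacker can produce every such profile in which bid $j$ is $(0,2)$. She divides her first edge into $j-1$ pieces and her last edge into $N-j$ pieces. Each piece gets its own identifier, which also offers $y$.

\subsection{Analysis of the Attack}

Vanishing payments constrain the mechanism only when all bids are small. Our first step shows that this constraint extends to arbitrary bids on $y$. The argument uses a cycle of four incentive constraints, as in Rochet's cyclic monotonicity \cite{Rochet}.

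\begin{lemma}\label{lem:free}
For every $d$, we have $\rho(0,d)=1$, and $\rho(a,d)\to1$ as $a\to0$.
\end{lemma}

\begin{proof}
We first treat $d=0$. Bid $0$ is paid at least $1-\rho(a,0)$, by individual rationality. By truthfulness, it would be paid at least as much if it offered $z$ at cost $0$. As payments vanish, both statements follow for $d=0$.

We now raise the entries of $d$ one at a time. Assume that the lemma holds for a vector $d$ with $d_k=0$, and let $d'$ be obtained by raising this entry to $D$. Given $\varepsilon>0$, choose $\eta>0$ such that $\rho(a,d)\ge1-\varepsilon$ whenever all entries of $a$ are at most $\eta$. Fix such an $a$. Holding all other bids fixed, write $u,\rho,\sigma$ for the truthful profit and the two award probabilities of bid $k$, as functions of that bid. Truthfulness gives
\begin{align*}
u(\eta,D)&\ge u(a_k,D)-\eta\,\rho(a_k,D),\\
u(a_k,D)&\ge u(a_k,0)-D\,\sigma(a_k,0),\\
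u(a_k,0)&\ge u(\eta,0)+(\eta-a_k)\,\rho(\eta,0),\\
u(\eta,0)&\ge u(\eta,D).
\end{align*}
We add these inequalities, and use $\rho(\eta,0)\ge1-\varepsilon$ and $\sigma(a_k,0)\le 1-\rho(a,d)$. In the original notation, the result is
\[
\eta\,\rho(a,d')\ \ge\ (\eta-a_k)(1-\varepsilon)-D\bigl(1-\rho(a,d)\bigr).
\]
The right-hand side equals $\eta(1-\varepsilon)$ at $a=0$, and tends to this value as $a\to0$. Since $\varepsilon$ was arbitrary, the lemma holds for $d'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:division}]
We may assume that $R=R_N$ is finite. Let $K=4R+1$. For $j\in J$, let $\pi_j$ be the profile in which bid $j$ is $(0,2)$ and all other bids among $1,\dots,N$ are $(0,K)$. For $i\ne j$ in $J$, let $v_{ij}$ be the expected payment to bid $i$ in $\pi_j$. The attacker can produce $\pi_j$, and all expected payments are nonnegative. Therefore,
\begin{equation}\label{eq:row}
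\sum_{i\in J\setminus\{j\}}v_{ij}\le R .
\end{equation}

We claim that no change of $(a_i,d_i)$ in $\pi_j$ earns bid $i$ an expected payment above $v_{ij}$. By truthfulness, the bid $(0,0)$ maximizes the payment. By Lemma~\ref{lem:free}, this bid is awarded only $e_i$. An agent with costs $(0,K)$ could thus collect the maximum payment at no cost, so $v_{ij}$ is at least that maximum.

Fix distinct $i,j\in J$, and change bid $i$ in $\pi_j$ to $(1,1)$. We mark the probabilities in this profile with a prime. The claim and individual rationality give $\rho'+\sigma_i'\le v_{ij}$. The attacker can produce this profile too, so $K\sum_{k\ne i,j}\sigma_k'\le R$. Hence
\[
\sigma_j'\ \ge\ \tfrac34-v_{ij}.
\]
Now also change bid $j$ from $(0,2)$ to $(1,1)$, and mark the new probabilities with two primes. Adding the two incentive constraints between these bids of $j$ gives $\rho''-\rho'\le\sigma_j''-\sigma_j'$. Consequently,
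\[
\sigma_j''\ \ge\ \sigma_j'-\rho'\ \ge\ \tfrac34-2v_{ij}.
\]
We reach the same final profile if we start from $\pi_i$ and exchange the roles of $i$ and $j$. So also $\sigma_i''\ge\frac34-2v_{ji}$. Since $\sigma_i''+\sigma_j''\le1$, it follows that
\[
v_{ij}+v_{ji}\ \ge\ \tfrac14 .
\]
Summing over all unordered pairs in $J$ and applying \eqref{eq:row}, we obtain $|J|(|J|-1)/8\le|J|R$. As $|J|=N-2$, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:frugal}
Under open bidding and self-division, no randomized exact path mechanism is false-name-proof and has vanishing payments. In particular, none has a finite frugality ratio. Nor can such a false-name-proof mechanism keep its expected total payment below $\phi\cdot(1+B)$, where $B$ is the largest finite entry of any bid, and $\phi$ depends only on the graph and on who offers what.
\end{corollary}

\begin{proof}
Under a false-name-proof mechanism, every $R_N$ is at most the attacker's payment in the true instance, which is finite. With vanishing payments, this contradicts Theorem~\ref{thm:division}.

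For the last statement, suppose that such a mechanism exists. For $m=1,2,\dots$, run it on all bids multiplied by $m$, and divide the payments by $m$. Each of these mechanisms is exact, individually rational and false-name-proof, and pays at most $\phi\cdot(1/m+B)$. At each profile, take the limits of the outcome probabilities and the expected payments along one fixed nonprincipal ultrafilter on the positive integers. The limits exist because the sequences are bounded. Each incentive or rationality constraint is a weak linear inequality in finitely many of these numbers, so it holds in the limit. The limit mechanism is exact and pays at most $\phi B$. It therefore has vanishing payments, a contradiction.
\end{proof}

\section{A Threshold Mechanism with Free Disposal}\label{sec:bt}

We return to a known set system, and allow the auctioneer to buy more than he needs. Theorem~\ref{thm:char} still applies, so the social cost cannot be approximated outside of matroids. We show that the payments can nevertheless be bounded, with no reserve cost and no restriction on what agents can supply.

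\subsection{The \BT\ mechanism}

For a list $C$ of bids, let $m_e(C)$ be its lowest bid on $e$. Define the \emph{bottleneck} of $C$ and the \emph{price} of $e$ by
\[
\beta(C)=\min_{S\in\F}\,\max_{e\in S}\,m_e(C),\qquad
p_e(C)=\min\bigl(m_e(C),\beta(C)\bigr).
\]
The \emph{bottleneck threshold} mechanism \BT\ treats each element $e$ separately. It finds the first lowest bid $i$ on $e$. If $b^i_e\le\beta(b^{-i})$, it awards $e$ to $i$ and pays $p_e(b^{-i})$ for it. Otherwise, it does not buy $e$.

A bottleneck can be found by scanning the bids in increasing order. So \BT\ runs in polynomial time whenever sufficiency can be tested in polynomial time, even if finding a cheapest feasible set is NP-hard.

\begin{example}
Take the graph with edges $e_1=(s,v)$, $e_2=(v,t)$ and $e_3=(s,t)$. Agent $X$ offers $e_1$ at cost $1$ and $e_3$ at cost $3$. Agent $Y$ offers $e_2$ at cost $1$ and $e_3$ at cost $4$. The bottleneck is $4$ without $X$, and $3$ without $Y$. Thus, $X$ sells $e_1$ and $e_3$ for $4$ each, and $Y$ sells $e_2$ for $3$. The auctioneer buys both paths and pays $11$, while $\mu=4$.
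\end{example}

\subsection{Analysis of \BT}

\begin{theorem}\label{thm:bt}
For every known set system, \BT\ always hires, is individually rational and false-name-proof, and has frugality ratio at most $n$.
\end{theorem}

\begin{proof}
Adding bids can only lower $m_e$, $\beta$ and $p_e$. Let $S$ attain the minimum in $\beta(b)$. For each $e\in S$, the first lowest bid $i$ satisfies $b^i_e\le\beta(b)\le\beta(b^{-i})$. So all of $S$ is bought. Whenever $e$ is awarded to $i$, we have $b^i_e\le p_e(b^{-i})$, which gives individual rationality.

An agent who bids her costs $c$ against $C$ wins every $e$ with $c_e<p_e(C)$, and no $e$ with $c_e>p_e(C)$. Her profit is
\[
\sum_{e\in E}\max\bigl(p_e(C)-c_e,\,0\bigr).
\]
If she submits any other bids, each element $e$ is awarded to at most one of them. Its price is computed from a list that contains $C$, and is therefore at most $p_e(C)$. Her profit thus cannot exceed the sum above.

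Finally, each element is bought at most once, at a price of at most $\beta(b^{-i})\le\OPT(b^{-i})\le\mu(b)$ for the winning bid $i$.
\end{proof}

In the worst case over set systems, the ratio $n$ is optimal up to a constant, even without false names. The argument is the one of \cite{ESS,KKT}. Take two disjoint feasible sets of $k=n/2$ elements, each element with its own agent. If one agent $i$ in the first set and one agent $j$ in the second have cost $1$, and all others have cost $0$, then at least one of the two is hired. When only $j$ has cost $1$, truthfulness and individual rationality force the payment to $i$ to be at least her hiring probability in that profile, and symmetrically for $j$. So the $2k$ profiles with a single agent of cost $1$ have expected payments totaling at least $k^2$. Each has $\mu=1$, and one of them has expected payment at least $n/4$.

\section{Concluding remarks}

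We determined when a false-name-proof mechanism that always hires can approximate the cheapest team under open bidding. On matroids, VCG is optimal. On every other fixed set system, neither randomization nor payments to losers achieve more than a constant-factor improvement over choosing the feasible set in advance. For payments, we showed that self-division rules out every finite frugality ratio for exact path mechanisms, while a known set system and free disposal allow a ratio of $n$.

Several questions remain. We do not know which known set systems admit an \emph{exact} false-name-proof mechanism with a finite frugality ratio, or whether free disposal helps against self-division. Corollary~\ref{cor:frugal} also leaves room for a randomized mechanism whose payments grow faster than linearly in the bids. Finally, our lower bounds use overlapping bids, and Proposition~\ref{prop:exclusive} shows that the bound on the social cost needs them. It would be useful to know how much verification of the agents' inventories is required to restore an approximation guarantee.

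\end{document}
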